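# How fast can diagonal Majorize-Minimize metrics make the Forward-Backward algorithm?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how fast the Variable Metric Forward-Backward algorithm can be, without extrapolation, when its diagonal Majorize-Minimize metric is chosen as well as possible at each iteration. The objective is $\sum_m\rho_m([Hx]^{(m)})+R(x)$, where $H$ has nonnegative entries and $R$ is convex, separable and defined on a box. The second derivatives $\ddot\rho_m$ are positive, with normalized modulus of continuity $\varphi$. Majorants are required only on the box spanned by two consecutive iterates, and coordinates may be frozen.

For step sizes at most $2-\eta$, with $\eta\in[0,1]$, the best worst-case error after $n$ iterations is, up to numerical constants, $D^2\big(1/n+\eta+\varphi(1/n)\big)/n$, where $D$ is a weighted radius of the initial level set. In particular, $\alpha$-Hölder second derivatives give the exact order $n^{-1-\alpha}$ when $\eta\le 1/n$. An explicit algorithm attains this order. The worst case falls back to $1/n$ if $H$ may have negative entries, or if the majorants must hold on the whole domain.

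## 1 Introduction

The problem studied in this paper is

$$\text{minimize}\quad G=F+R,\qquad F(x)=\sum_{m=1}^M\rho_m\big([Hx]^{(m)}\big),\tag{1}$$

where $H\in[0,+\infty)^{M\times N}$ models, for instance, a blur or a tomographic projection. The functions $\rho_m$ are smooth and convex, and $R$ is convex and separable. The Variable Metric Forward-Backward (VMFB) algorithm computes

$$x_{k+1}=\underset{y\in\mathbb R^N}{\operatorname{argmin}}\ \langle\nabla F(x_k),y-x_k\rangle+R(y)+\frac1{2\gamma_k}\|y-x_k\|_{A_k}^2 .\tag{2}$$

Chouzenoux, Pesquet and Repetti [1] take for $A_k$ the curvature of a quadratic majorant of $F$, following the Majorize-Minimize (MM) principle. In their application, Jensen's inequality and the nonnegativity of $H$ make $A_k$ diagonal. Their experiments favor $\gamma_k=1.9$ over $\gamma_k=1$, and VMFB over the inertial method FISTA.

There are many diagonal majorants at a given point, and [1] uses one of them. This raises our question: *what is the best rate that (2) can reach through the choice of its diagonal majorants?*

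For convex problems, the known rates of non-inertial VMFB methods are $O(1/k)$ or $o(1/k)$ [2, 3], whereas extrapolation gives $O(1/k^2)$ [4, 5]. Several other strategies have been studied.

- Scalar step schedules that give up monotone descent reach the exponent $\log_2(1+\sqrt2)\approx1.27$ [6, 7]. This is optimal for predetermined schedules on general smooth convex functions [8].
- Adaptive coordinatewise steps can compete with the best fixed diagonal preconditioner [9].
- Over-relaxation gains an order of magnitude on consistently ordered linear systems [10].
- Closest to our construction, Kim, Pal, Thibault and Fessler [11] adapt the weights in De Pierro's Jensen majorant [12] to the expected change of each pixel. They keep monotone descent and observe a speed-up. To our knowledge, no improvement of the order of convergence has been established for that scheme.

We answer the question for majorants that hold on the box spanned by $x_k$ and $x_{k+1}$, allowing frozen coordinates. Under Assumption 2.1 below, and for $\gamma_k\le2-\eta$ with $\eta\in[0,1]$, the best worst-case error after $n$ iterations has the order

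$$\frac{D^2}{n}\Big(\frac1n+\eta+\varphi\Big(\frac1n\Big)\Big).\tag{3}$$

The constants do not depend on the dimension. Thus the metric alone can provide the order of FISTA for nonquadratic data terms, while $G$ is nonincreasing along the iterations. Unlike for FISTA, the attainable order is governed by the regularity of the *second* derivative.

Section 2 states the assumptions and describes the algorithm. Section 3 proves the upper and lower bounds in (3), and shows that the sign condition on $H$ cannot be dropped. Section 4 treats the convex data term of [1], for which local majorants give the order $1/n^2$ and global ones only $1/n$.

## 2 Proposed optimization method

### 2.1 Notation and assumptions

Inequalities between vectors, absolute values, minima and positive parts $(\cdot)_+$ are taken componentwise. We write $\langle u,v\rangle_U=u^\top Uv$ and $\|u\|_U^2=\langle u,u\rangle_U$. The vector of ones is $\mathbf 1$, and $\iota_S$ is the indicator function of a set $S$. We also set

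$$B(y,x)=F(y)-F(x)-\langle\nabla F(x),y-x\rangle .$$

A *modulus* is a concave nondecreasing function $\varphi\colon[0,+\infty)\to[0,1]$.

**Assumption 2.1.**

(i) $R(x)=\sum_iR_i(x^{(i)})$, where each $R_i$ is convex and is continuous on its domain, a compact interval of positive length. We set $C=\operatorname{dom}R$.

(ii) $H$ has nonnegative entries, and no zero row or column.

(iii) Let $I_m=\{[Hx]^{(m)}\mid x\in C\}$, an interval of length $|I_m|$. The function $\rho_m$ is of class $\mathcal C^2$ on $I_m$. There are constants $\bar\omega^{(m)}$ and a modulus $\varphi$ such that, for all $m$ and all $t,t'\in I_m$,

$$0<\ddot\rho_m(t)\le\bar\omega^{(m)},\qquad|\ddot\rho_m(t)-\ddot\rho_m(t')|\le\bar\omega^{(m)}\varphi\big(|t-t'|/|I_m|\big).$$

Least squares corresponds to $\varphi\equiv0$, while $\varphi\equiv1$ makes the last inequality automatic. We extend $\rho_m$ to $\mathbb R$ by keeping $\ddot\rho_m$ constant on each side of $I_m$, which does not change $G$.

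Fix a minimizer $\hat x$ of $G$ and a starting point $x_0\in C$. Define $E=G-G(\hat x)$ and

$$\bar Q=H^\top\operatorname{Diag}(\bar\omega)H,\qquad A=\operatorname{Diag}(\bar Q\mathbf 1),\qquad D=\max\{\|x-\hat x\|_A\mid G(x)\le G(x_0)\}.\tag{4}$$

The matrix $A$ is the diagonal matrix of [1, Lemma 4.1], formed with the curvature bounds $\bar\omega$.

### 2.2 Local Majorize-Minimize metrics

**Definition 2.1.** Let $x_k\in C$, let $\gamma_k\in(0,2]$, and let $A_k$ be diagonal with diagonal entries in $(0,+\infty]$. Iteration (2) is an *MM step* if

$$B(y,x_k)\le\tfrac12\|y-x_k\|_{A_k}^2\tag{5}$$

for every $y$ lying componentwise between $x_k$ and $x_{k+1}$. It is a *global MM step* if (5) holds for every $y\in C$.

We use the convention $+\infty\cdot0=0$. An infinite entry thus freezes a coordinate, as in block coordinate VMFB [13]. The global condition is Assumption 2.3(i) of [1]. Majorants restricted to iteration-dependent regions have been used in [14, 15].

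**Lemma 2.1.** *For an MM step, $d=x_{k+1}-x_k$ has the following properties, whatever the signs of the entries of $H$.*

(i) $G(x_k)-G(x_{k+1})\ge\gamma_k^{-1}\|d\|_{A_k}^2-B(x_{k+1},x_k)\ge(\gamma_k^{-1}-\frac12)\|d\|^2_{A_k}\ge0$.

(ii) $\|d\|_{A_k}^2\ge d^\top\nabla^2F(x_k)d$, *and* $A_k^{(i,i)}\ge\partial_i^2F(x_k)$ *whenever* $d^{(i)}\ne0$.

(iii) *If $R=\iota_C$, then* $d^{(i)}\partial_iF(x_k)\le0$ *and* $|d^{(i)}|\le2|\partial_iF(x_k)|/A_k^{(i,i)}$.

*Proof.* Strong convexity in (2) gives $\langle\nabla F(x_k),d\rangle+R(x_{k+1})+\gamma_k^{-1}\|d\|^2_{A_k}\le R(x_k)$. Together with (5), this proves (i). For (ii), let $y$ tend to $x_k$ in (5), either along $d$ or along the $i$-th axis. In (iii), each coordinate of $x_{k+1}$ is a scalar projected gradient step. □

The next lemma is the weighted Jensen majorization of [12].

**Lemma 2.2.** *Let $Q$ be symmetric, with nonnegative entries and a positive diagonal. For $w\ge0$, let $V_Q(w)$ be the diagonal matrix whose $i$-th entry is $[Qw]^{(i)}/w^{(i)}$ if $w^{(i)}>0$, and $+\infty$ otherwise. Then $v^\top Qv\le\|v\|^2_{V_Q(w)}$ for every $v\in\mathbb R^N$.*

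*Proof.* We may assume that $v$ vanishes outside the support of $w$. The right side minus the left side then equals

$$\frac12\sum_{i,j\in\operatorname{supp}w}Q^{(i,j)}w^{(i)}w^{(j)}\Big(\frac{v^{(i)}}{w^{(i)}}-\frac{v^{(j)}}{w^{(j)}}\Big)^2\ge 0.\qquad\square$$

Taking $w=\mathbf 1$ gives $\bar Q\preceq A$.

### 2.3 A VMFB algorithm with learned Jensen weights

The majorization in Lemma 2.2 is exact in the direction $w$. For a quadratic $F$, a step in that direction with $\gamma_k$ close to 2 therefore lands almost on the level at which it started. Our algorithm alternates steps that only raise coordinates with steps that only lower them. Both can become long, and the difference between them carries the iterate toward the solution.

Fix $\eta\in[0,1]$ and set $\gamma=2-\eta$. A *cycle of order* $K\ge1$ consists of $K+1$ iterations, indexed from 0. At iteration $k$, set $s_k=(-1)^k$ and

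$$\psi_k(v)=\gamma\big(s_k\langle\nabla F(x_k),v\rangle+R(x_k+s_kv)-R(x_k)\big)+\iota_{[0,+\infty)^N}(v).$$

With $h_k$ and $Q_k$ as specified in (6) below, define, for $g\in\mathbb R^N$ and $w\ge0$,

$$P_k(g)=\underset{v}{\operatorname{argmin}}\ \psi_k(v)+\langle g,v\rangle+2\|v-h_k\|_A^2,\qquad T_k(w)=\underset{0\le u\le w}{\operatorname{argmin}}\ \psi_k(u)+\tfrac12\|u\|^2_{V_{Q_k}(w)} .$$

The cycle is

$$\begin{array}{l}h_0=h_1=0\\ \text{For }k=0,\dots,K\\ \left\lfloor\begin{array}{l}r_k=P_k(0),\\ \omega_k^{(m)}=\max_{0\le\tau\le1}\ddot\rho_m\big([H(x_k+\tau s_kr_k)]^{(m)}\big)\quad(1\le m\le M),\\ Q_k=H^\top\operatorname{Diag}(\omega_k)H,\\ w_k=P_k\big(Q_kT_k(h_k)\big),\\ u_k=T_k(w_k),\\ h_{k+2}=P_k(Q_ku_k),\\ x_{k+1}=x_k+s_ku_k .\end{array}\right.\end{array}\tag{6}$$

An iteration needs ten products with $H$ or $H^\top$. All its other operations are scalar. When $\ddot\rho_m$ is monotone, the maximum defining $\omega_k^{(m)}$ is attained at an endpoint.

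**Algorithm 2.1** (horizon $n\ge1$). Set $J=\lceil72+2n\eta+24n\varphi(1/n)\rceil$.

1. Perform $J$ iterations (2) with $\gamma_k=\gamma$ and $A_k=\gamma A$.
2. For $j=0,1,2,\dots$, perform *stage $j$*, which consists of $J$ cycles of order $2^j$. Each cycle starts from the last computed point.

Stop as soon as $n$ iterations have been performed in total.

**Remark 2.1.** The weights are updated by an extragradient step [16], and Lemma 3.3 uses the standard argument of [17]. Lemma 3.1(i) plays the role of Blackwell's condition in regret matching, which is combined with extragradient steps in [18].

## 3 Convergence analysis

### 3.1 Descent properties

We work within one cycle. Each $Q_k$ has nonnegative entries and a positive diagonal, and $0\preceq Q_k\preceq\bar Q\preceq A$. In particular, $|v|\le v'$ implies $\|v\|_{Q_k}\le\|v'\|_{Q_k}$.

The metric $V_{Q_k}(w)$ is singular where a weight vanishes. The step that it produces is nevertheless Lipschitz in $w$.

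**Lemma 3.1.** *Let $w,w'\ge0$ and $u=T_k(w)$. Then*

(i) $\psi_k(u)-\psi_k(w)+\langle u,u-w\rangle_{Q_k}\le0$;

(ii) $\|T_k(w)-T_k(w')\|_{Q_k}\le2\|w-w'\|_A$.

*Proof.* We drop the index $k$.

(i) Restrict $V=V_Q(w)$ to the support of $w$. The optimality of $u$, tested at $w$, gives $\psi(u)-\psi(w)+\langle u,u-w\rangle_V\le0$. It remains to note that $\langle u,w\rangle_V=\langle u,w\rangle_Q$ and $\|u\|_V\ge\|u\|_Q$.

(ii) Fix a coordinate $i$, and let $\psi^{(i)}$ be the corresponding term of the separable function $\psi$. For $\nu>0$, let $t(\nu)\ge0$ minimize $\psi^{(i)}(t)+\nu t^2/2$. Since $-\nu t(\nu)\in\partial\psi^{(i)}(t(\nu))$, we have

$$\big(\nu t(\nu)-\nu't(\nu')\big)\big(t(\nu)-t(\nu')\big)\le0 .$$

Hence $t(\nu)$ is nonincreasing and $\nu t(\nu)$ is nondecreasing in $\nu$.

For $a,q>0$, set $\theta(a,q)=\min\{a,t(q/a)\}$. Then $T(w)^{(i)}=\theta(w^{(i)},[Qw]^{(i)})$ whenever $w^{(i)}>0$. As functions of $a$, $\theta$ is nondecreasing and $\theta/a$ is nonincreasing. As functions of $q$, $\theta$ is nonincreasing and $q\theta$ is nondecreasing. Since $\theta\le a$, it follows that

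$$|\theta(a,q)-\theta(a',q)|\le|a-a'|,\qquad|\theta(a,q)-\theta(a,q')|\le\frac{a\,|q-q'|}{\max\{q,q'\}} .$$

Put $d=|w-w'|$ and $\underline w=\min\{w,w'\}$. Changing $q$ at the smaller of the two weights, and then changing the weight, we obtain

$$|T(w)-T(w')|\le d+z,\qquad z^{(i)}=\frac{\underline w^{(i)}[Qd]^{(i)}}{[Q\underline w]^{(i)}} .$$

When $\underline w^{(i)}=0$, this holds with $z^{(i)}=0$, because $0\le T(w)\le w$ and $0\le T(w')\le w'$. By Lemma 2.2,

$$\|z\|_Q^2\le\|z\|^2_{V_Q(\underline w)}=\langle z,d\rangle_Q ,$$

so $\|z\|_Q\le\|d\|_Q$. Therefore $\|T(w)-T(w')\|_Q\le2\|d\|_Q\le2\|w-w'\|_A$. □

**Lemma 3.2.** *We have $0\le u_k\le w_k\le r_k$ and*

$$B(x_{k+1},x_k)\le\tfrac12\|u_k\|^2_{Q_k}.\tag{7}$$

*Moreover, every iteration of (6) is an MM step with step size $\gamma$.*

*Proof.* The map $P_k$ is componentwise nonincreasing and $Q_kT_k(h_k)\ge0$, so $w_k\le r_k$. The definition of $T_k$ gives $0\le u_k\le w_k$. If $0\le v\le r_k$, then $0\le Hv\le Hr_k$. Taylor's formula and Lemma 2.2 then give

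$$B(x_k+s_kv,x_k)\le\tfrac12\|v\|^2_{Q_k}\le\tfrac12\|v\|^2_{V_{Q_k}(w_k)} .$$

This proves (7). It also proves (5) for any diagonal $A_k$ whose entries are at least those of $V_{Q_k}(w_k)$. We now choose such an $A_k$ for which (2) holds.

If $u_k^{(i)}=0$, take $A_k^{(i,i)}=+\infty$. Otherwise, let $\nu$ be the $i$-th entry of $V_{Q_k}(w_k)$, so that $u_k^{(i)}=\min\{w_k^{(i)},t(\nu)\}$ in the notation of the previous proof.

- If $u_k^{(i)}=t(\nu)$, take $A_k^{(i,i)}=\nu$.
- If $u_k^{(i)}<t(\nu)$, then $u_k^{(i)}$ is interior to $\operatorname{dom}\psi_k^{(i)}$. Any $\zeta\in\partial\psi_k^{(i)}(u_k^{(i)})$ satisfies $\zeta+\nu u_k^{(i)}<0$. Take $A_k^{(i,i)}=-\zeta/u_k^{(i)}>\nu$.

In both cases, $-A_k^{(i,i)}u_k^{(i)}\in\partial\psi_k^{(i)}(u_k^{(i)})$. The sign constraint in $\psi_k^{(i)}$ is inactive at $u_k^{(i)}>0$, so this is the optimality condition of (2) in coordinate $i$. □

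By Lemma 2.1, $G$ is thus nonincreasing along the cycle. We denote its total decrease by

$$\Delta=G(x_0)-G(x_{K+1}).$$

**Lemma 3.3.** *For $0\le k\le K$ and $c\in\operatorname{dom}\psi_k$,*

$$\psi_k(u_k)-\psi_k(c)+\langle u_k,u_k-c\rangle_{Q_k}\le2\|c-h_k\|_A^2-2\|c-h_{k+2}\|_A^2-\|w_k-h_{k+2}\|_A^2 .\tag{8}$$

*Furthermore,*

$$\|h_{k+2}\|_A\le\sqrt\Delta,\qquad\|u_k\|_A\le\|r_k\|_A\le2\sqrt\Delta .\tag{9}$$

*Proof.* Drop the index $k$ and write $h^+=h_{k+2}$. Strong convexity in the definitions of $w$ and $h^+$ gives

$$\psi(w)-\psi(h^+)+\langle T(h),w-h^+\rangle_Q\le2\|h^+-h\|_A^2-2\|w-h\|_A^2-2\|w-h^+\|_A^2,$$

$$\psi(h^+)-\psi(c)+\langle u,h^+-c\rangle_Q\le2\|c-h\|_A^2-2\|h^+-h\|_A^2-2\|c-h^+\|_A^2 .$$

Add these inequalities to Lemma 3.1(i). The resulting left side is that of (8) plus $\langle T(h)-T(w),w-h^+\rangle_Q$. By Lemma 3.1(ii), this extra term has absolute value at most $\|w-h\|_A^2+\|w-h^+\|_A^2$. This proves (8).

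By (7), $\gamma\big(G(x_{k+1})-G(x_k)\big)\le\psi(u)+\|u\|_Q^2$. Taking $c=0$ in (8) therefore yields

$$2\|h^+\|_A^2+\|w-h^+\|_A^2\le2\|h\|_A^2+2\big(G(x_k)-G(x_{k+1})\big).$$

Iterating over the indices of the same parity, we find that the left side is at most $2\Delta$. Hence $\|h^+\|_A^2\le\Delta$ and, by the Cauchy–Schwarz inequality, $\|w\|_A^2\le3\Delta$. Finally, proximity operators are nonexpansive and $0\preceq Q\preceq A$, so

$$\|r-w\|_A\le\tfrac14\|A^{-1}QT(h)\|_A\le\tfrac14\|T(h)\|_A\le\tfrac14\|h\|_A .$$

Since $\sqrt3+\frac14<2$, (9) follows. □

### 3.2 Convergence result

The main estimate compares the error left by a cycle with the decrease that the cycle achieves. The factor $1/K$ in it is the source of the acceleration.

**Lemma 3.4.** *Let $\delta,\Theta\ge0$ satisfy $\varphi(s)\le\delta+\Theta s$ for all $s\ge0$. For a cycle of order $K$ starting in the level set appearing in (4),*

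$$E(x_{K+1})\le(24+8\Theta)\Delta+\Big(\frac{18}K+2\eta+4\delta\Big)D\sqrt\Delta .\tag{10}$$

*Proof.* Introduce the part of the error that lies in the direction $s_k$, before and after step $k$:

$$c_k=\big(s_k(\hat x-x_k)\big)_+,\qquad b_k=\big(s_k(\hat x-x_{k+1})\big)_+ .$$

These vectors have $A$-norm at most $D$. They satisfy $c_k\le u_k+b_k$, and $b_{k-2}\le c_k$ for $k\ge2$. Since $C$ is a box, $c_k$ and $u_k+b_k$ belong to $\operatorname{dom}\psi_k$. Set

$$p_k=\langle u_k,c_k\rangle_{Q_k},\qquad q_{k+2}=\langle h_{k+2},b_k\rangle_A,\qquad q_0=q_1=0 .$$

By (9), $0\le p_k\le2D\sqrt\Delta$ and $0\le q_k\le D\sqrt\Delta$.

*The right side of (8).* If $c_k\le c\le u_k+b_k$, it is at most

$$2\|h_k\|_A^2-2\|h_{k+2}\|_A^2+4\langle h_{k+2},u_k\rangle_A+4(q_{k+2}-q_k)\le10\Delta+4(q_{k+2}-q_k).\tag{11}$$

Here we used $4\langle h_{k+2},u_k\rangle_A\le2\|h_{k+2}\|_A^2+2\|u_k\|_A^2$ and (9).

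*The left side of (8).* Let $0\le k\le K-1$ and $g=\nabla F(x_{k+1})$. Then $\nabla F(x_k)=g-s_k\tilde Q_ku_k$, where $\tilde Q_k$ is the average of $\nabla^2F$ on $[x_k,x_{k+1}]$. We also have $\hat x=x_{k+1}+s_kb_k-s_kc_{k+1}$, and the vectors $b_k$ and $c_{k+1}$ have disjoint supports. The separability of $R$ thus gives

$$R(x_{k+1}+s_kb_k)+R(x_{k+1}-s_kc_{k+1})=R(x_{k+1})+R(\hat x).$$

Apply (8) at step $k$ with $c=u_k+b_k$, and at step $k+1$ with $c=c_{k+1}$. The sum of the two left sides is

$$\gamma\big(\langle g,x_{k+2}-\hat x\rangle+R(x_{k+2})-R(\hat x)\big)+\|u_{k+1}\|^2_{Q_{k+1}}+\gamma\langle u_k,b_k\rangle_{\tilde Q_k}-\langle u_k,b_k\rangle_{Q_k}-p_{k+1}.$$

By the convexity of $F$ and (7),

$$\langle g,x_{k+2}-\hat x\rangle\ge F(x_{k+2})-F(\hat x)-\tfrac12\|u_{k+1}\|^2_{Q_{k+1}} .$$

Using $1\le\gamma=2-\eta\le2$ and (11), we deduce

$$\begin{aligned}E(x_{k+2})\le{}&p_{k+1}-\langle u_k,b_k\rangle_{Q_k}+\eta\langle u_k,b_k\rangle_{Q_k}+\gamma\langle u_k,b_k\rangle_{Q_k-\tilde Q_k}\\&+20\Delta+4(q_{k+2}-q_k)+4(q_{k+3}-q_{k+1}).\end{aligned}\tag{12}$$

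*The three inner products.* Since $c_k\le u_k+b_k$ and $Q_ku_k\ge0$,

$$p_k-4\Delta\le\langle u_k,b_k\rangle_{Q_k}\le2D\sqrt\Delta .$$

The points $x_{k+1}$ and $x_{k+1}+s_kb_k$ lie in $C$, so $[Hb_k]^{(m)}\le|I_m|$. Assumption 2.1(iii) then gives

$$\begin{aligned}\langle u_k,b_k\rangle_{Q_k-\tilde Q_k}&\le\sum_m\bar\omega^{(m)}\Big(\delta+\Theta\frac{[Hr_k]^{(m)}}{|I_m|}\Big)[Hu_k]^{(m)}[Hb_k]^{(m)}\\&\le\delta\langle u_k,b_k\rangle_{\bar Q}+\Theta\langle r_k,u_k\rangle_{\bar Q}\le2\delta D\sqrt\Delta+4\Theta\Delta .\end{aligned}$$

Insert these bounds into (12) and sum over $k=0,\dots,K-1$. The terms in $p$ telescope to at most $2D\sqrt\Delta$, and those in $q$ to at most $16D\sqrt\Delta$. Since $E(x_{k+2})\ge E(x_{K+1})$, division by $K$ gives (10). □

**Theorem 3.1.** *Suppose that Assumption 2.1 holds, and let $n\ge1$ and $\eta\in[0,1]$. Every iteration of Algorithm 2.1 is an MM step with step size $2-\eta$, and*

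$$G(x_n)-G(\hat x)\le\bar c\,\frac{D^2}n\Big(\frac1n+\eta+\varphi\Big(\frac1n\Big)\Big),$$

*where $\bar c$ is a numerical constant.*

*Proof.* The first assertion follows from $\bar Q\preceq\gamma A$ and Lemma 3.2.

The first $J$ iterations are ordinary Forward-Backward steps, of unit step size in the norm $\|\cdot\|_A$. In that norm, $F$ is convex with a 1-Lipschitz gradient. The classical bound [5, Theorem 3.1] therefore gives

$$E(x_k)\le\frac{\|x_0-\hat x\|_A^2}{2k}\le\frac{D^2}{2k}\qquad(1\le k\le\min\{J,n\}).\tag{13}$$

Stage $j$ ends at iteration $n_j=J(2^{j+1}+j+1)$, and we set $n_{-1}=J$. Let $\beta_j=2166\cdot4^{-j}D^2/J$. We show by induction that $E(x_{n_j})\le\beta_j$ whenever $n_j\le n$. For $j=-1$, this follows from (13).

Let $j\ge0$ with $n_j\le n$. By concavity, Lemma 3.4 applies with $\delta=\varphi(1/n)$ and $\Theta=n\delta$. The choice of $J$ ensures that $24+8\Theta\le J/3$ and $2\eta+4\delta\le J/n\le2^{-j}$. The final error $E^+$ of any cycle of stage $j$ thus satisfies

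$$E^+\le\frac J3\Delta+19\cdot2^{-j}D\sqrt\Delta .\tag{14}$$

Suppose that $E(x_{n_j})>\beta_j$. Then $E^+>\beta_j$ for every cycle of the stage. If one of these cycles had $\Delta<3E^+/(2J)$, both terms on the right of (14) would be less than $E^+/2$, which is impossible. Each cycle therefore divides the error by at least $1+3/(2J)$. Since $(1+3/(2J))^J\ge4$, we get $E(x_{n_j})\le\beta_{j-1}/4=\beta_j$, a contradiction. The induction is complete.

If $n\ge J$, let $j\ge-1$ be the largest index with $n_j\le n$. Then $n<n_{j+1}\le6J\,2^j$, so

$$E(x_n)\le\beta_j\le36\cdot2166\,\frac{JD^2}{n^2}.$$

By (13), the same bound on $E(x_n)$ holds when $n<J$. As $J\le73\big(1+n\eta+n\varphi(1/n)\big)$, the theorem holds with $\bar c=6\cdot10^6$. □

**Corollary 3.1.** *Suppose that Assumption 2.1 holds with $\varphi(s)=\min\{1,Ls^\alpha\}$, where $L\ge0$ and $\alpha\in(0,1]$.*

(i) *Run Algorithm 2.1 successively with $n=1,2,4,\dots$ and $\eta=1/n$. Then, for every $k\ge1$,*
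$$G(x_k)-G(\hat x)\le32\,\bar c\,D^2\big(k^{-2}+Lk^{-1-\alpha}\big).$$

(ii) *Assume that $\|x-\hat x\|_A^2\le\kappa E(x)$ on $C$, with $\kappa\ge1$, and fix $\eta\in[0,1]$. For a horizon $n$ of order $\sqrt\kappa+\eta\kappa+(L\kappa)^{1/(1+\alpha)}$, each run of Algorithm 2.1 at least halves the error.*

*Proof.* (i) The level sets shrink from one run to the next. After $k$ iterations, the last completed run has horizon $n>k/4$. (ii) Use $D^2\le\kappa E(x_0)$ in Theorem 3.1. □

### 3.3 Optimality

The lower bounds below concern *all* sequences of MM steps. The metrics may be chosen with unlimited computation and with knowledge of $\hat x$.

**Theorem 3.2.** *There is a numerical constant $\underline c>0$ with the following property. For every modulus $\varphi$, every $\eta\in[0,1]$ and every $n\ge1$, there are a problem satisfying Assumption 2.1 with $N=2$ and a point $x_0\ne\hat x$ such that every sequence of MM steps with $\gamma_k\le2-\eta$ satisfies*

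$$G(x_n)-G(\hat x)\ge\underline c\,\frac{D^2}n\Big(\frac1n+\eta+\varphi\Big(\frac1n\Big)\Big).$$

*Proof.* The example is a narrow valley with one side slightly steeper than the other. Set

$$\ell=\frac1{200n},\qquad\beta=\frac{\varphi(1/n)}{400},\qquad\mu=\max\Big\{\frac1n,\eta,\beta\Big\},\qquad\lambda=\frac\mu{1600n}\le\frac\ell8 .$$

Define $\rho$ by $\rho(0)=\dot\rho(0)=0$ and $\ddot\rho(t)=1+\beta\min\{1,t_+/\ell\}$. Take

$$F(x)=\rho(x^{(1)}+x^{(2)})+\frac\lambda2\|x\|^2,\qquad R=\iota_{[-1,1]^2},\qquad x_0=(\tfrac12,-\tfrac12).$$

The rows of $H$ are $(1,1)$, $(1,0)$ and $(0,1)$, with $\bar\omega=(2,\lambda,\lambda)$ and $|I_1|=4$. For $0\le s\le\ell$, concavity gives $2\varphi(s/4)\ge ns\varphi(1/n)/2=\beta s/\ell$. Since $\varphi$ is nondecreasing, Assumption 2.1 holds.

Here $\hat x=0$, $G(x_0)=\lambda/4$ and $A=(4+\lambda)\mathrm I_2$, so $D^2\le5/2$. Write $t_k=x_k^{(1)}+x_k^{(2)}$ and $\sigma_k=\|x_{k+1}-x_k\|_1$. By Lemma 2.1,

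$$|t_k|\le\sqrt{\lambda/2},\qquad\sigma_k\le8|t_k|+4\lambda .\tag{15}$$

We claim that $\sum_{k<n}\sigma_k\le1/4$. If $\mu=1/n$, then (15) gives $\sum_{k<n}\sigma_k\le6n\sqrt\lambda=0.15$. From now on, assume $\mu\in\{\eta,\beta\}$.

If $t_k\ge\ell$, both partial derivatives of $F$ are positive at $x_k$, so $t_{k+1}=t_k-\sigma_k$. Likewise, $t_k\le-\ell$ implies $t_{k+1}=t_k+\sigma_k$. Let us show that

$$t_k\ge\ell\quad\Longrightarrow\quad G(x_k)-G(x_{k+1})\ge\frac\mu{18}\sigma_k^2 .\tag{16}$$

If $\mu=\eta$, Lemma 2.1(i)–(ii) bounds the decrease from below by $\eta\sigma_k^2/8$. If $\mu=\beta$, there are two cases.

- *Case $t_{k+1}\le-t_k/2$.* Then $\sigma_k\le3|t_{k+1}|$. Since $\ddot\rho(t_k)=1+\beta$, Lemma 2.1(i)–(ii) and Taylor's formula bound the decrease from below by
$$\int_{t_{k+1}}^{t_k}\big(1+\beta-\ddot\rho(t)\big)(t-t_{k+1})\,dt\ge\frac\beta2t_{k+1}^2\ge\frac\beta{18}\sigma_k^2 .$$
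- *Case $t_{k+1}>-t_k/2$.* The secant slope of $\rho$ on $[-t_k/2,t_k]$ is at least $t_k/4$. By convexity, $\rho(t_k)-\rho(t_{k+1})\ge\sigma_kt_k/4$. The decrease is thus at least $\sigma_k(t_k/4-\lambda)\ge\sigma_kt_k/8\ge\sigma_k^2/12$.

This proves (16). Let $S_+$, $S_0$ and $S_-$ be the sums of $\sigma_k$ over the indices $k<n$ with $t_k\ge\ell$, $|t_k|<\ell$ and $t_k\le-\ell$, respectively. By (16) and the Cauchy–Schwarz inequality,

$$S_+^2\le n\,\frac{18}\mu\,\frac\lambda4=\frac{18}{6400},$$

so $S_+\le0.054$. By (15), $S_0\le9n\ell=0.045$ and $|t_n|\le0.02$. Since $t_0=0$, we also have $S_-\le S_++S_0+|t_n|$. Hence $S_++S_0+S_-\le1/4$, as claimed.

It follows that $\|x_n\|\ge\|x_0\|/2$, so $G(x_n)\ge\lambda/16\ge\lambda D^2/40$. The inequality $402\mu\ge1/n+\eta+\varphi(1/n)$ concludes the proof. □

Next, we allow negative entries in $H$. The matrix $A$ in (4) is then formed with $|H|$ in place of $H$, so that it still majorizes the Hessian.

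**Proposition 3.1.** *For every $n\ge1$, there are a least squares problem on a box, with $N=32n$ and $H$ having entries in $\{-1,0,1\}$, and a point $x_0\ne\hat x$, such that every sequence of MM steps satisfies*
$$G(x_n)-G(\hat x)\ge \frac{D^2}{192\,n}.$$

*Proof.* Let $\lambda=1/(8n)$, $R=\iota_{[-1,1]^N}$, $x_0=\mathbf 1$ and

$$F(x)=\frac1{2N}\sum_{i<j}(x^{(i)}-x^{(j)})^2+\frac\lambda2\|x\|^2 .$$

The Hessian is $Q=(1+\lambda)\mathrm I_N-\mathbf 1\mathbf 1^\top/N$. We have $\hat x=0$, $G(x_0)=\lambda N/2$ and $A\preceq3\,\mathrm I_N$, so $D^2\le3N$.

Let $d_k=x_{k+1}-x_k$. Since $Q^{(i,i)}\ge1/2$, Lemma 2.1 gives

$$\|d_k\|^2\le16\|Qx_k\|^2\le32\lambda N$$

and

$$G(x_k)-G(x_{k+1})\ge\frac12\Big(\sum_iQ^{(i,i)}(d_k^{(i)})^2-\|d_k\|_Q^2\Big)=\frac{(\mathbf 1^\top d_k)^2-\|d_k\|^2}{2N}.$$

The means $e_k=\mathbf 1^\top x_k/N$ therefore satisfy

$$\sum_{k<n}(e_{k+1}-e_k)^2\le\lambda+\frac{32\lambda n}N=2\lambda .$$

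Thus $e_n\ge1-\sqrt{2\lambda n}=1/2$, and $G(x_n)\ge\lambda Ne_n^2/2\ge N/(64n)\ge D^2/(192n)$. □

**Remark 3.1.**

(i) Assumption 2.4 of [1], without relaxation, keeps the step sizes a fixed distance $\eta$ below 2. Under that restriction, Theorem 3.2 shows that no diagonal MM metric improves the worst-case order $1/n$. The optimal constant is proportional to $\eta$ as long as $\eta$ dominates the other two terms in (3).

(ii) The usual lower bounds for first-order methods rely on missing information in high dimension. Theorem 3.2 holds in the plane with full information. It limits the distance that MM steps can cover for a given decrease of $G$.

(iii) Corollary 3.1 does not conflict with [8], where the steps are scalar and predetermined.

## 4 Application to image reconstruction

### 4.1 Optimization problem

For Gaussian noise with signal-dependent variance, the convex part of the data term in [1] is of the form (1), with

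$$\rho_m(t)=\frac{(t-z^{(m)})^2}{2(a^{(m)}t+b^{(m)})},\qquad\ddot\rho_m(t)=\frac{(a^{(m)}z^{(m)}+b^{(m)})^2}{(a^{(m)}t+b^{(m)})^3},\tag{17}$$

where $a^{(m)}\ge0$ and $b^{(m)}>0$. Assume that $a^{(m)}z^{(m)}+b^{(m)}\ne0$, and that Assumption 2.1(i)–(ii) holds with $C\subset[0,+\infty)^N$.

Take $\bar\omega^{(m)}=\ddot\rho_m(0)$. On $[0,+\infty)$, the third derivative of $\rho_m$ is bounded in absolute value by $3a^{(m)}\bar\omega^{(m)}/b^{(m)}$. Assumption 2.1(iii) therefore holds with

$$\varphi(s)=\min\{1,Ls\},\qquad L=\max_m\frac{3a^{(m)}|I_m|}{b^{(m)}} .$$

Corollary 3.1 then gives $G(x_k)-G(\hat x)\le32\,\bar c\,(1+L)D^2/k^2$.

### 4.2 The cost of global majorants

The majorants of [1] hold on the whole of $C$. For the data term (17), this requirement alone rules out the accelerated worst-case order.

**Proposition 4.1.** *For every $n\ge1$, there are a problem as in Section 4.1, with $N=2$ and $L=6$, and a point $x_0\ne\hat x$, such that every sequence of global MM steps satisfies*
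$$G(x_n)-G(\hat x)\ge\frac{D^2}{72000\,n}.$$

*Proof.* Let $\lambda=1/(1000n)$, $R=\iota_{[0,1]^2}$, $\hat x=(\frac12,\frac12)$ and $x_0=(\frac58,\frac38)$. Take

$$F(x)=\rho(x^{(1)}+x^{(2)})+\frac\lambda2\|x-\hat x\|^2,\qquad\rho(t)=\frac{(t-1)^2}{2(t+1)} .$$

This is a sum of three terms of the form (17), two of which have $a^{(m)}=0$. We have $G(\hat x)=0$, $G(x_0)=\lambda/64$ and $A=(8+\lambda)\mathrm I_2$, so $D^2\le9/32$. On the initial level set, both coordinates exceed $1/4$, and $v=1+x^{(1)}+x^{(2)}$ lies in $[1.99,2.01]$.

Suppose that $d=x_{k+1}-x_k\ne0$. Put $e=|d|/(4\|d\|_\infty)$ and $\sigma=\|e\|_1\in[\frac14,\frac12]$. Then $x_k-e\in C$. Applying (5) at this point, with $v$ evaluated at $x_k$, we get

$$\|e\|^2_{A_k}\ge\frac{4\sigma^2}{v^2(v-\sigma)}+\lambda\|e\|^2\ge0.56\,\sigma^2+\lambda\|e\|^2 .$$

Since $A_k$ is diagonal, $\|d\|^2_{A_k}\ge0.56\|d\|_1^2+\lambda\|d\|^2$.

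The segment $[x_k,x_{k+1}]$ lies in the initial level set, where $\ddot\rho=4/v^3\le0.51$. Hence $2B(x_{k+1},x_k)\le0.51\|d\|_1^2+\lambda\|d\|^2$. Lemma 2.1(i) now gives $G(x_k)-G(x_{k+1})\ge\|d\|^2/40$. Consequently,

$$\|x_n-x_0\|^2\le40\,n\,G(x_0)=\frac1{1600}\le\frac14\|x_0-\hat x\|^2 .$$

It follows that $G(x_n)\ge\lambda/256\ge D^2/(72000\,n)$. □

### 4.3 Scope

Our results determine orders of convergence. The numerical constants are large and have not been optimized, and we make no claim about running times. The full criterion of [1] also contains a concave logarithmic term and a nonseparable frame penalty, and Theorem 3.1 covers neither.
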